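# Block Sparse Recovery with Unknown Blocks: The Price of Diversification

Claude

*Autonomous unpublished manuscript*

## Abstract

How many measurements does it cost not to know the blocks of a block sparse signal? We study this question for the diversified prior of Zhang, Zhu and Xia, in which each entry has its own variance and each block its own correlation matrix. Let a signal in $\mathbb R^N$ have $k$ nonzero entries in $K$ blocks of unknown sizes and positions, with all blocks and gaps longer than a large constant times $\log(eN/K)$. Let $\kappa$ bound the condition number of its covariance on the support, and put

$$\Delta^*=Ku\log^3(e/u),\qquad u=\min\{1,\kappa K/k\}.$$

We give a polynomial-time algorithm that uses $k+O(\Delta^*+\log N)$ i.i.d. Gaussian measurements and is told only $k$, $K$, the noise level and the overall variance scale. With probability at least $0.99$, its squared error is within a constant factor of the risk of least squares on the true support. In particular, it is exact without noise. Conversely, if $\Delta^*$ exceeds a large multiple of $\log N$ and the block ends have room to move, no estimator has this guarantee at all noise levels with $k+o(\Delta^*)$ measurements. Unknown blocks thus cost a constant number of measurements each under unrestricted diversification, and a vanishing fraction of a measurement each when $\kappa$ is small compared with the mean block length.

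## 1 Introduction

Compressed sensing asks for a sparse vector $x\in\mathbb R^N$ given

$$y=\Phi x+w,\tag{1}$$

where $\Phi\in\mathbb R^{M\times N}$ is known and $w$ is noise. In many applications the $k$ nonzero entries form $K\ll k$ blocks:

$$x=[\,0\cdots0\;\;x_1^T\;\;0\cdots0\;\;x_2^T\;\cdots\;x_K^T\;\;0\cdots0\,]^T.$$

If the sizes and positions of these blocks were known, $k$ measurements would suffice. Usually they are not, and the surplus $\Delta=M-k$ is the price of learning them. Existing methods fall into two groups.

**Block-based.** These methods start from a preset partition. When the partition is correct and its blocks are long, group $\ell_1$ minimization succeeds with about $2k$ Gaussian measurements [3]. In proportional asymptotics, message passing with James–Stein shrinkage brings $M/k$ to one as the block length grows [4]. Block sparse Bayesian learning (BSBL) [2] also learns the correlation inside blocks. Zhang, Zhu and Xia [1] proposed DivSBL, which gives every entry its own variance so that the true blocks can emerge from a wrong partition. Their evidence for this adaptation is experimental. Their recovery theorem concerns a global optimum and requires about twice the total length of the active preset blocks.

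**Pattern-based.** These methods need no partition. Cevher, Indyk, Hegde and Baraniuk [5] recover clustered signals in polynomial time from $O(k+K\log(N/K))$ measurements. Huang, Zhang and Metaxas [6] obtain bounds of this form from the coding length of the support. Both lose a constant factor on $k$, so they do not determine the surplus. Bayesian methods that couple neighbouring variances [7, 8, 9] perform well in experiments, but we know of no comparable measurement bounds for them.

In a different direction, spatial coupling reaches $k+o(N)$ measurements with a designed matrix and a known i.i.d. prior [10]. A recent large-system analysis [11] describes the stationary points of unstructured sparse Bayesian learning under regularity assumptions.

In this paper we determine the order of the surplus, up to an additive $\log N$, for i.i.d. Gaussian matrices when blocks and gaps have at least logarithmic length.

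- For any fixed signal with such a support, $\Delta=O(K+\log N)$ suffices in polynomial time (Theorem 4.4). The term $K\log(N/K)$, which is the coding length of the support, is not needed.
- For Gaussian blocks with condition number at most $\kappa$, $\Delta=O(\Delta^*+\log N)$ suffices (Theorem 4.5). Without noise, $M=k$ suffices when $\kappa(K+\log N)^2\log^2N=o(k)$ (Theorem 4.6).
- When $\Delta^*\ge C\log N$ and the block ends have room to move, noise-stable recovery requires $\Delta=\Omega(\Delta^*)$, including the factor $\log^3(e/u)$ (Theorem 4.7).

The upper bounds are for a new algorithm, not for the EM iteration of [1]. They hold for signals independent of $\Phi$, not for all signals simultaneously.

Several ingredients come from earlier work. Reduction to successive denoising is the principle of message passing [4]. Adding and deleting variables by their scores follows [12, 13]. Random extra columns are known to act like a ridge penalty [14]. Local entropy goes back to Le Cam [15], and log-determinant bounds for support recovery appear in [16]. The new step is to keep the local entropy of the remaining support errors below the number of available degrees of freedom while both shrink. When the measurements have no degrees of freedom left, the algorithm borrows them from the prior.

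## 2 Diversified model with unknown blocks

Throughout, $\Phi$ has independent $\mathcal N(0,1)$ entries and columns $\phi_j$, the noise is $w\sim\mathcal N(0,\sigma^2I)$, and $x,\Phi,w$ are independent. We assume $k\le M\le N$.

The letters $C,c$ denote positive absolute constants that may change from line to line. The algorithm uses three sufficiently large absolute constants $A,C_1,C_0$, fixed in this order. The constants in Lemmas 4.1–4.3 do not depend on them.

### 2.1 The prior

A *run* of a set $U\subset[N]$ is a maximal interval in $U$. A *gap* is the interval between two consecutive runs. Put

$$L=\lceil C_0\log(eN/K)\rceil .$$

We call $S\subset[N]$ **admissible** if it has $k$ elements and $K$ runs, and all its runs and gaps have length at least $6L$. The runs may have different lengths and need not lie on a grid.

On the runs of $S$ we place the diversified prior of [1]:

$$x_S\sim\mathcal N(0,\Sigma_0),\qquad \Sigma_0=\operatorname{diag}\{G_1B_1G_1,\dots,G_KB_KG_K\},\qquad x_{S^c}=0.\tag{2}$$

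Here $G_i$ is a diagonal matrix of standard deviations and $B_i$ is a correlation matrix. Let $\mathcal P_\kappa$ be the class of these laws with $S$ admissible and

$$\kappa^{-1}I\preceq\Sigma_0\preceq I .$$

The upper bound fixes the scale, and $\kappa\ge1$ measures the amount of diversification. Define

$$u=\min\{1,\kappa K/k\},\qquad \Delta^*=Ku\log^3(e/u).\tag{3}$$

**Connection to BSBL.** For comparable variances and uniformly well-conditioned correlations, $\kappa=O(1)$ and $\Delta^*\asymp(K^2/k)\log^3(ek/K)$.

**Connection to unrestricted diversification.** Once $\kappa$ reaches the mean block length $k/K$, we have $\Delta^*=K$. Further diversification does not increase it.

### 2.2 Posterior estimation

For a candidate support $T$, write

$$d_T=M-|T|,\qquad E_T=\|x_{T^c}\|^2,\qquad s_T^2=\sigma^2+E_T .$$

We use two fits. Each gives a vector $v_T$ and a positive semidefinite matrix $Q$ of trace one.

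**Flat fit.** Suppose $d_T\ge1$. With infinite prior variances on $T$ and zero variances elsewhere, the posterior mean is least squares. Put

$$v_T=\Phi_T^\dagger y,\qquad Q=(I-\Phi_T\Phi_T^\dagger)/d_T .$$

**Padded fit with parameter $d\le M$.** Suppose $|T|\le M+d$. Append auxiliary Gaussian columns to $\Phi_T$ to obtain $W\in\mathbb R^{M\times(M+d)}$. These columns come from one pool, drawn independently of everything else. Put

$$\Sigma_y=WW^T,\qquad v_T=\frac{M+d}{M}\,\Phi_T^T\Sigma_y^{-1}y,\qquad Q=\frac{\Sigma_y^{-1}}{\operatorname{tr}\Sigma_y^{-1}} .$$

This is a rescaled posterior mean with unit variances on $T$. The auxiliary columns supply the noise covariance.

In both cases we set $v_j=\phi_j^TQy$ for $j\notin T$. The *estimate* of a fit is the vector equal to $v$ on $T$ and to zero elsewhere.

## 3 Bayesian inference: a two-stage algorithm

Let $\mathcal F$ be the family of subsets of $[N]$ whose runs have length at least $L$ and whose gaps have length at least $4L$. It contains $\emptyset$ and every admissible set. Put

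$$\eta=1/200,\qquad D=\lceil C_1(K+L+\log N)\rceil .$$

### 3.1 Stage I: locating the blocks

Given $T$, compute the flat fit and the scores $z=v/\|Qy\|$. The next set is

$$T^+\in\arg\max\Big\{\sum_{j\in U}(z_j^2-1-\eta):\ U\in\mathcal F,\ |U\setminus T|\le d_T/2,\ |T\setminus U|\le3d_T\Big\}.\tag{4}$$

### 3.2 Stage II: sharpening the boundaries

Let $n_0$ be the least power of two with $n_0\ge8D$. For $t\ge0$ put

$$n_t=2^{-t}n_0,\qquad d_t=A(t+1)n_t,\qquad b_t=d_t^2/k,\tag{5}$$

up to and including the first index $t_*$ with $d_{t_*}\le\Delta/2$. We take $A$ to be an integer. Extend the schedule in both directions:

- for $t<0$, let $(n_t,d_t,b_t)=(n_0,d_0,4^{-t}b_0)$;
- for $t>t_*$, let $(n_t,d_t,b_t)=(n_{t_*},d_{t_*},4^{t_*-t}b_{t_*})$.

Let $\widetilde T$ be the set delivered by Stage I. At step $t$, compute $v$ from $T_t$, using the padded fit with parameter $d_t$ if $t<t_*$ and the flat fit otherwise. With $\theta_t^2=b_t/(20n_t)$, choose

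$$T_{t+1}\in\arg\max\Big\{\sum_{j\in U}(v_j^2-\theta_t^2):\ U\in\mathcal F,\ |U\triangle T_t|\le n_t,\ |U\triangle\widetilde T|\le n_0/2\Big\}.\tag{6}$$

**Algorithm 1.**

1. Start from $T=\emptyset$. Apply (4) until $d_T<D$, or $Qy=0$, or $\lceil200M\log M\rceil$ updates have been made.
2. If $d_T\ge D$, return the estimate of the flat fit.
3. Otherwise put $\widetilde T=T$. Start with $T_t=\widetilde T$ at the largest $t\le0$ for which $b_t\ge2k$.
4. While $b_t\ge\max\{\sigma^2,N^{-7}\}$, apply (6) and increase $t$.
5. Return the estimate of the fit at the final step $t$.

Problems (4) and (6) are solved exactly by dynamic programming over the positions $1,\dots,N$. The state records two counters and the type and length of the current run or gap, with lengths capped at $4L$. Algorithm 1 therefore uses polynomially many arithmetic operations.

## 4 Upper bounds and lower bound

### 4.1 Analysis of arbitrary variances

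We begin with three lemmas, proved in Appendices A, B and C. In the first two, $S$ is admissible. The first shows that the entropy of $\mathcal F$ near $S$ does not depend on $N$.

**Lemma 4.1.** *If $a>0$ and $a(L-1)\ge\log(N/K)$, then*

$$\sum_{U\in\mathcal F}e^{-a|U\triangle S|}\le\exp\frac{7K}{e^a-1}.$$

*The same bound holds for $\sum_Re^{-a|R|}$, summed over the distinct sets $R=S\setminus U$ with $U\in\mathcal F$.*

**Lemma 4.2.** *Let $T\in\mathcal F$, $r=|S\setminus T|$ and $f=|T\setminus S|$.*

1. *Some $U\in\mathcal F$ satisfies $T\cap S\subset U\subset T$ and $|U\setminus S|\le r/2$.*
2. *There are $U_1,\dots,U_{25}\in\mathcal F$, each containing $T$, whose union contains $S$ and which satisfy $|U_i\setminus T|\le(r+8f)/25+11L$.*

**Lemma 4.3.** *Fix $x$, sets $T,J\subset[N]$, and one of the two fits. For the flat fit put $d=d_T$ and $\tau^2=s_T^2/d$. For the padded fit put $\tau^2=s_T^2/d+d\|x\|^2/M^2$. If $1\le q\le cd$, the following hold with probability at least $1-Ce^{-q}$.*

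1. *$\|Q\|\le C/d$. For the padded fit, also $\operatorname{tr}\Sigma_y^{-1}\ge M/(8d)$.*
2. *$\|v_J-x_J\|^2\le C\tau^2(|J|+q)$.*
3. *For the flat fit, if $s_T>0$, $|J|\le3d$, and $J\subset T$ or $J\subset T^c$, then*

$$\Big|\,\|z_J\|^2-|J|-\|x_J\|^2/\tau^2\Big|\le C\sqrt{q/d}\,\big(d+\|x_J\|^2/\tau^2\big).$$

For $\Delta\ge2$, least squares on the true support has risk $\sigma^2k/(\Delta-1)$. When $M=O(k)$, this has the same order as the right side of our target bound

$$\|\hat x-x\|^2\le C\sigma^2\,\frac{M}{\Delta}.\tag{7}$$

For $\sigma=0$, (7) means exact recovery.

**Theorem 4.4.** *Let $x$ be any fixed vector supported in an admissible set. If $\Delta\ge C(K+\log N)$, then with probability at least $1-1/N$ Algorithm 1 ends in Stage I and satisfies (7).*

The proof is in Appendix D. The theorem covers every choice of $G_i$ and $B_i$ in (2). Stage I uses neither $k$, nor $\sigma$, nor the scale of the signal.

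### 4.2 Analysis of bounded diversification

**Theorem 4.5.** *Let $x$ have any law in $\mathcal P_\kappa$. If $\Delta\ge C(\Delta^*+\log N)$, then Algorithm 1 satisfies (7) with probability at least $1-1/N-\exp(-c\Delta/\log N)$.*

The algorithm does not use $\kappa$. If the blocks are few enough, no surplus is needed.

**Theorem 4.6.** *Let $x$ have any law in $\mathcal P_\kappa$, and let $\sigma=0$ and $M=k$. A polynomial-time variant of Algorithm 1 returns $x$ with probability at least*

$$1-C(K+\log N)\log N\sqrt{\kappa/k}.$$

The proofs are in Appendices E and F.

The following heuristic explains (3). Correcting $n$ wrong boundary positions takes about $d=n\log(K/n)$ degrees of freedom. Borrowing them from the prior adds noise of variance $d/k$ to each coordinate. This hides the entries smaller than $\sqrt{(d/k)\log(K/n)}$, and about $K\sqrt{\kappa(d/k)\log(K/n)}$ block ends carry such an entry. Progress stops when this number equals $n$, which happens at $d\asymp\Delta^*$.

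### 4.3 Analysis of all estimators

**Theorem 4.7.** *Suppose that $k\ge K(6L+1)$, $N\ge k+K(6L+1)$, $\Delta^*\ge C\log N$ and $2\le\Delta\le c\Delta^*$. There is a noise level $\sigma>0$ with the following property. For every estimator $\hat x(\Phi,y)$, even one that knows $k,K,\kappa,\sigma$, some law in $\mathcal P_\kappa$ with all $B_i=I$ gives*

$$\|\hat x-x\|^2\ge\exp\Big(\frac{c\Delta^*}{\Delta}\Big)\,\sigma^2\frac M\Delta$$

*with probability at least $1/2$.*

The proof is in Appendix G. In this range of parameters, Theorems 4.5 and 4.7 show that the least surplus permitting (7) at all noise levels is $\Theta(\Delta^*)$, with or without a restriction to polynomial time. The lower bound concerns stability. Without noise, exhaustive search already succeeds with $k+1$ measurements.

## 5 Conclusions

For Gaussian measurements and blocks and gaps of at least logarithmic length, the surplus needed for stable recovery is governed by the ratio of the diversification $\kappa$ to the mean block length. Apart from an additive $\log N$, it never exceeds a constant per block, and an efficient algorithm attains its order. Our constants are large, and we make no claim about performance on small problems. It remains open to find sharp constants and to decide whether an EM iteration such as DivSBL attains the same order.

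## References

[1] Y. Zhang, Z. Zhu and Y. Xia. Block sparse Bayesian learning: A diversified scheme. *NeurIPS*, 2024. arXiv:2402.04646.

[2] Z. Zhang and B. D. Rao. Extension of SBL algorithms for the recovery of block sparse signals with intra-block correlation. *IEEE Trans. Signal Process.*, 61, 2013.

[3] E. Candès and B. Recht. Simple bounds for recovering low-complexity models. *Math. Program.*, 141, 2013.

[4] D. Donoho, I. Johnstone and A. Montanari. Accurate prediction of phase transitions in compressed sensing via a connection to minimax denoising. *IEEE Trans. Inf. Theory*, 59, 2013.

[5] V. Cevher, P. Indyk, C. Hegde and R. Baraniuk. Recovery of clustered sparse signals from compressive measurements. *SampTA*, 2009.

[6] J. Huang, T. Zhang and D. Metaxas. Learning with structured sparsity. *J. Mach. Learn. Res.*, 12, 2011.

[7] J. Fang, Y. Shen, H. Li and P. Wang. Pattern-coupled sparse Bayesian learning for recovery of block-sparse signals. *IEEE Trans. Signal Process.*, 63, 2015.

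[8] Y. Zhang, Z. Zhu and Y. Xia. SPP-SBL: Space-power prior sparse Bayesian learning for block sparse recovery. arXiv:2505.08518.

[9] Y. He and G. Joseph. Total variation sparse Bayesian learning for block sparsity via majorization-minimization. arXiv:2602.04623.

[10] D. Donoho, A. Javanmard and A. Montanari. Information-theoretically optimal compressed sensing via spatial coupling and approximate message passing. *IEEE Trans. Inf. Theory*, 59, 2013.

[11] F. Xiao and D. Slock. Large-system analysis of sparse Bayesian learning. arXiv:2609.06560.

[12] M. Tipping and A. Faul. Fast marginal likelihood maximisation for sparse Bayesian models. *AISTATS*, 2003.

[13] T. Zhang. Adaptive forward-backward greedy algorithm for learning sparse representations. *IEEE Trans. Inf. Theory*, 57, 2011.

[14] D. Kobak, J. Lomond and B. Sanchez. The optimal ridge penalty for real-world high-dimensional data can be zero or negative due to the implicit ridge regularization. *J. Mach. Learn. Res.*, 21, 2020.

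[15] L. Le Cam. Convergence of estimates under dimensionality restrictions. *Ann. Statist.*, 1, 1973.

[16] G. Reeves and M. Gastpar. Approximate sparsity pattern recovery: Information-theoretic lower bounds. *IEEE Trans. Inf. Theory*, 59, 2013.

[17] B. Laurent and P. Massart. Adaptive estimation of a quadratic functional by model selection. *Ann. Statist.*, 28, 2000.

[18] N. Halko, P.-G. Martinsson and J. Tropp. Finding structure with randomness. *SIAM Rev.*, 53, 2011.

## A Proof of Lemma 4.1

Cut $[N]$ into the at most $2K+1$ maximal intervals on which the indicator of $S$ is constant, and call them cells. Let $U\in\mathcal F$. Inside a cell, $U\triangle S$ consists of an initial segment, a final segment (both possibly empty), and runs that touch neither end of the cell. Each run of the last kind is a run or a gap of $U$, so it has length at least $L$. Both sums in the lemma are therefore at most

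$$(1-e^{-a})^{-(4K+2)}\prod_{I\text{ interval},\ |I|\ge L}\big(1+e^{-a|I|}\big)\le\exp\frac{6Ke^{-a}+Ne^{-aL}}{1-e^{-a}} .$$

The hypothesis gives $Ne^{-aL}\le Ke^{-a}$. ∎

## B Proof of Lemma 4.2

**Part 1.** Each run $P$ of $T\cap S$ is the intersection of a run $I$ of $T$ with a run $I'$ of $S$. Suppose $|P|<L$. Then $P$ contains exactly one end of $I'$, and $I$ continues past that end. Extend $P$ inside $I$ to length $L$. Let $U$ be the result of doing this for every short run.

Two consecutive runs of $U$ lie either in different runs of $T$ or on opposite sides of a gap of $S$. In the second case the gap between them has length at least $6L-2L$. Hence $U\in\mathcal F$.

The $4L$ points next to a short run $P$ on its inner side belong to $I'\setminus T$. So $P$ is adjacent to a run of $S\setminus T$ of length at least $4L$. There are at most $r/(4L)$ such runs, each with two sides. Thus at most $r/2$ points were added.

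**Part 2.** Fill all gaps of $S\cup T$ shorter than $4L$, and call the result $S^+$. It belongs to $\mathcal F$.

A filled gap is a gap of neither $S$ nor $T$. It therefore has a point of $T\setminus S$ on one side and an end of a run of $S$ on the other. Since gaps of $S$ have length at least $6L$, the $L$ points of $T$ next to the filled gap lie outside $S$. So each filled gap is adjacent to a run of $T\setminus S$ of length at least $L$. There are at most $2f/L$ filled gaps, and

$$|S^+\setminus T|\le r+8f .$$

Split $[N]$ into 25 intervals $I_i$, possibly empty, each containing at most $(r+8f)/25+1$ points of $S^+\setminus T$. If $S^+\cap I_i$ is empty, take $U_i=T$. Otherwise extend its first and last runs inside $S^+$ to length at least $L$. This adds at most $2L$ points and gives a set $S^+\cap I_i'$, where $I_i'$ is an interval.

All runs of $T\cup(S^+\cap I_i')$ have length at least $L$. A gap of this set shorter than $4L$ contains no gap of $S^+$. It therefore lies in $S^+$, and so outside $I_i'$. It is not a gap of $T$, so it is adjacent to $I_i'$. There are at most two such gaps. Filling them adds at most $8L$ points and gives $U_i$. ∎

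## C Proof of Lemma 4.3

We use two published inequalities. First, for a standard Gaussian vector $h$ and $P\succeq0$,

$$|h^TPh-\operatorname{tr}P|\le2\sqrt{q\operatorname{tr}P^2}+2q\|P\|\tag{8}$$

with probability at least $1-2e^{-q}$ [17, Lemma 1]. Second, for a Gaussian $M\times(M+d)$ matrix $W$ with $d\ge4$, and for $\lambda\ge1$,

$$\mathbb P\Big(\|W^\dagger\|\ge\lambda\,\frac{e\sqrt{M+d}}{d+1}\Big)\le\lambda^{-(d+1)}\tag{9}$$

by [18, Proposition 10.4].

By (8), a uniform unit vector $\xi$ in a fixed subspace of dimension at least $M$ satisfies $\|\xi_J\|^2\le C(|J|+q)/M$. This estimate, and each of the boundedly many estimates below, fails with probability at most $Ce^{-q}$. Write $s=s_T$ and $\epsilon=\sqrt{q/d}$.

**Part 1.** For the flat fit, $\|Q\|=1/d$. For the padded fit, each diagonal entry of $\Sigma_y^{-1}$ is the reciprocal of the squared distance from one row of $W$ to the span of the others. It has the law of $1/\chi^2_{d+1}$, so it is below $1/(4d)$ with probability at most $e^{-cd}$. By Markov's inequality, at least half of these entries exceed $1/(4d)$, except with probability $2e^{-cd}$. This gives the trace bound. By (9), $\|\Sigma_y^{-1}\|\le CM/d^2$, so $\|Q\|\le C/d$.

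**Coordinates outside $T$.** Append $w/\sigma$ as a column to $\Phi_{T^c}$, and call the result $\bar\Phi$. If $\sigma=0$, append an independent Gaussian column instead. Write $(x_{T^c},\sigma)=s\vartheta$ with $\vartheta$ a unit vector, and put $a=\bar\Phi\vartheta$. Then

$$y=\Phi_Tx_T+sa .$$

The matrix $\bar\Phi(I-\vartheta\vartheta^T)$ is independent of $(\Phi_T,Q,a)$. Hence there is a standard Gaussian vector $h$ such that

$$v_{T^c}-x_{T^c}=\zeta\,\vartheta_{T^c}+\|Qy\|\,h_{T^c},\qquad \zeta=s(a^TQa-1)+a^TQ\Phi_Tx_T-\|Qy\|\,\vartheta^Th .\tag{10}$$

For the flat fit, $Q\Phi_Tx_T=0$. For the padded fit, rotational invariance gives $\Phi_Tx_T=\|x_T\|\Sigma_y^{1/2}g$. Here $g$ consists of the first $M$ coordinates of a uniform unit vector in $\mathbb R^{M+d}$, independent of $\Sigma_y$. By (8) and Part 1,

$$\|Q\Phi_Tx_T\|^2=\|x_T\|^2\frac{g^TQg}{\operatorname{tr}\Sigma_y^{-1}}\le\frac{Cd\|x\|^2}{M^2}.$$

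In both cases (8) gives $a^TQa=1+O(\epsilon)$, and so $\|Qa\|^2\le\|Q\|\,a^TQa\le C/d$. It follows that $\|Qy\|\le C\tau$. Since $a$ is independent of $Q\Phi_Tx_T$, we also get $|\zeta|\le C\tau\sqrt q$. Now (10) proves Part 2 for $J\setminus T$.

**Coordinates in $T$, flat fit.** Here $v_T-x_T=s\Phi_T^\dagger a$. The vector $\Phi_T^\dagger a$ is rotationally invariant. Its squared norm has the law of $h^T(\Phi_T^T\Phi_T)^{-1}h$ for an independent standard Gaussian $h\in\mathbb R^T$. By the distance formula used in Part 1, this is $\|h\|^2/\chi_{d+1}^2$ with numerator and denominator independent. We may therefore write

$$v_T-x_T=s\,h/\chi_{d+1}=\tau(1+O(\epsilon))\,h .\tag{11}$$

This proves Part 2 for $J\cap T$.

**Coordinates in $T$, padded fit.** Let $\bar x\in\mathbb R^{M+d}$ be $x_T$ followed by zeros. Then $v_T$ is the restriction to $T$ of

$$\frac{M+d}{M}\big(W^\dagger W\bar x+sW^\dagger a\big).$$

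The matrix $W^\dagger W$ is a uniformly random projection of rank $M$. Therefore

$$W^\dagger W\bar x=(1-p)\bar x+\sqrt{p(1-p)}\,\|\bar x\|\,\xi ,$$

where $\xi$ is a uniform unit vector orthogonal to $\bar x$, and $p$ has the law of $\chi^2_d/(\chi^2_d+\chi^2_M)$. Thus $p=\frac d{M+d}(1+O(\epsilon))$.

After rescaling, the first term differs from $\bar x$ by a vector of squared norm at most $Cqd\|x\|^2/M^2$. On $J\cap T$, the second term has squared norm at most $C(|J|+q)d\|x\|^2/M^2$.

Finally, $W^\dagger a$ is rotationally invariant. Its squared norm $a^T\Sigma_y^{-1}a$ has the law of $\chi^2_M/\chi^2_{d+1}$, so it is at most $CM/d$. Hence $sW^\dagger a$ has squared norm at most $Cs^2(|J|+q)/d$ on $J\cap T$. This completes Part 2.

**Part 3.** For the flat fit, $\|Qy\|=s\chi_d/d=\tau(1+O(\epsilon))$ and $\zeta/s=O(\epsilon)$. By (10) or (11),

$$z_J=(1+O(\epsilon))\,x_J/\tau+(1+O(\epsilon))\,h_J ,$$

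where both factors are scalars. Expand the squared norm, and use $\|h_J\|^2=|J|+O(\epsilon d)$ and $|h_J^Tx_J|\le C\epsilon\sqrt d\,\|x_J\|$. ∎

## D Proof of Theorem 4.4

We prove the following statement for every $\Delta\ge0$, since Stage II needs it too.

**Proposition D.1.** *Fix $x$ supported in an admissible set $S$. With probability at least $1-N^{-2}$, every set $T$ produced by Stage I satisfies*

$$\Delta+\tfrac12|S\setminus T|\le(1+\eta)\,d_T .\tag{12}$$

*On the same event, either the algorithm ends in Stage I with $\|\hat x-x\|^2\le C\sigma^2M/d_T$, or it delivers $\widetilde T$ with $|\widetilde T\triangle S|\le n_0/2$.*

If $\Delta\ge2D$, then (12) gives $d_T\ge\Delta/2\ge D$ throughout. Since $D\le C(K+\log N)$, Theorem 4.4 follows.

*Proof.* The empty set satisfies (12). Let $T\in\mathcal F$ satisfy (12), and write $d=d_T$, $r=|S\setminus T|$, $f=|T\setminus S|$. From $d=\Delta+r-f$ we get

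$$r\le2(1+\eta)d,\qquad f\le(1+2\eta)d .\tag{13}$$

So $|T\triangle S|\le3.02\,d$, and every $U$ feasible in (4) has $|U\triangle S|\le7d$.

**The good event.** Put $\epsilon=\eta^2/20$. Choose $c_2$ so that, for $q=c_2d$, the factor $C\sqrt{q/d}$ in Lemma 4.3(3) is at most $\epsilon$.

Apply Lemma 4.1 with $a=c_2/56$, which is allowed for large $C_0$. The number of pairs $T,U\in\mathcal F$ within distance $7d$ of $S$ is at most

$$\exp\Big(14ad+\frac{14K}{e^a-1}\Big)\le e^{c_2d/2}\qquad(d\ge D),$$

provided $C_1$ is large. Take a union bound over all $T$ satisfying (12) with $d_T\ge D$, all feasible $U$, and $J\in\{T,\ U\setminus T,\ T\setminus U\}$. Lemma 4.3 then holds for all of them, except with probability $\sum_{d\ge D}Ce^{-c_2d/2}\le N^{-2}$. We work on this event. Almost surely, $Qy=0$ only when $s_T=0$, and then the flat fit returns $x$.

**Approximate optimality.** Suppose $d\ge D$ and $s_T>0$. For feasible $U$, put $\rho(U)=s_U^2/s_T^2$. Let $G(U)$ be the objective in (4) at $U$ minus its value at $T$. With $\tau^2=s_T^2/d$, we have

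$$\|x_{U\setminus T}\|^2\le d\tau^2,\qquad \|x_{T\setminus U}\|^2\le d\tau^2\rho(U).$$

Lemma 4.3(3) therefore gives

$$\Big|\frac{G(U)}d-\Big(1-\rho(U)+\eta\,\frac{d_U-d}d\Big)\Big|\le\epsilon\,(3+\rho(U)).$$

Feasible sets satisfy $d/2\le d_U\le4d$. Since $G(T^+)\ge0$, it follows that $\rho(T^+)\le2$. Since $G(T^+)\ge G(U)$, every feasible $U$ with $\rho(U)\le2$ satisfies

$$\rho(T^+)-\eta\,\frac{d_{T^+}}d\le\rho(U)-\eta\,\frac{d_U}d+\frac{\eta^2}2 .\tag{14}$$

**The invariant is preserved.** Let $b=|T\setminus T^+|$. If $b\ge d$, then $d_{T^+}\ge d+b/2$, while the left side of (12) grows by at most $b/2$. So $T^+$ satisfies (12).

If $b<d$, apply Lemma 4.2(1) to $T^+$ to obtain $U$. Then $U\setminus T\subset T^+\setminus T$ and $|T\setminus U|\le b+f\le3d$, so $U$ is feasible. Also $\rho(U)=\rho(T^+)$. By Lemma 4.2(1) and (14),

$$\Delta+\tfrac12|S\setminus T^+|\le d_U\le d_{T^+}+\eta d/2\le(1+\eta)\,d_{T^+}.$$

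**The missed energy contracts.** By (13), $r+8f\le11d$. Also $d\ge200L$ when $C_1\ge200$. Hence all the sets in Lemma 4.2(2) are feasible. They cover $S$, so one of them has $E_U\le\frac{24}{25}E_T$. By (14), $\rho(T^+)\le\rho(U)+4\eta$, which gives

$$E_{T^+}\le0.98\,E_T+0.02\,\sigma^2 .$$

Thus $E_T$ shrinks by a factor $0.99$ while it exceeds $2\sigma^2$, and afterwards it stays at most $2\sigma^2$. Every nonzero value of $E_T$ lies in one of the $k$ intervals $[x_j^2,kx_j^2]$, $j\in S$. So $E_T\le2\sigma^2$ after at most $k(1+100\log k)$ updates.

If the algorithm ends in Stage I, Lemma 4.3(2) with $J=T$ gives the error bound. Otherwise $d_{\widetilde T}<D$, and (13) gives $|\widetilde T\triangle S|\le4D\le n_0/2$. ∎

## E Proof of Theorem 4.5

Write the hypothesis as $\Delta\ge C_2(\Delta^*+\log N)$, where $C_2$ is chosen last. If $\Delta\ge2D$, condition on $x$ and apply Proposition D.1. So assume $\Delta<2D$. For large $C_2$ this forces

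$$K\ge\log N,\qquad D\le CK,\qquad u=\kappa K/k<1 .$$

If the algorithm ends in Stage I, Proposition D.1 gives (7). It remains to analyze Stage II when $|\widetilde T\triangle S|\le n_0/2$.

**The schedule.** We have $M\ge6KL$ and $M\ge C_2\log N$. Hence $d_0\le16AD\le M$ for large $C_0$ and $C_2$. In (5), $d_t/2\le d_{t+1}\le d_t$. Also $64A\log_2N\le\Delta<2d_0$. These facts give

$$1\le t_*<\log_2N,\qquad n_{t_*}\ge8,\qquad d_t>\Delta/4,\qquad b_{t+1}\ge b_t/4\quad\text{for all }t.\tag{15}$$

For $0\le t\le t_*$, put $h_t=(t+1)n_t=d_t/A$. Apply Lemma 4.1 with $e^a=2^te$. Since $n_0\ge8K$, both sums in that lemma are at most $e^{n_t}$. In particular, at most $e^{3h_t}$ members of $\mathcal F$ lie within distance $2n_t$ of $S$.

**Events concerning the signal.** Except with probability $2N^{-2}$,

$$\|x\|^2\le2k,\qquad\min_{j\in S}x_j^2\ge N^{-7}.$$

The first bound follows from (8), since $k\ge6KL\ge6C_0\log N$. The second follows from a union bound, since $\kappa\le N$.

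For a fixed $R\subset S$, the inequality $\mathbb P(\chi_r^2\le\varepsilon r)\le(e\varepsilon)^{r/2}$ gives

$$\mathbb P\big(\|x_R\|^2<4\theta^2|R|\big)\le\omega^{|R|},\qquad\omega=\sqrt{4e\kappa}\;\theta .\tag{16}$$

We need the event

$$E_U\ge4\theta_t^2\,|S\setminus U|\quad\text{for all }U\in\mathcal F\text{ with }|S\setminus U|\ge n_t/8 .\tag{17}$$

For $0\le t\le t_*$, put $\omega_t=\sqrt{4e\kappa}\,\theta_t$ and $\delta_t=e^92^t\omega_t$. If $\delta_t\le1$, then (16) and the second sum in Lemma 4.1 show that (17) fails with probability at most

$$(2^te\,\omega_t)^{n_t/8}e^{n_t}=\delta_t^{\,n_t/8}.$$

Substituting (5) and using (15),

$$\delta_t^2\le\frac{C\kappa n_0^2(t+1)^3}{k\,d_t}\le\frac{C\kappa D^2(t_*+1)^3}{k\,\Delta}.\tag{18}$$

From $\Delta/4<An_0(t_*+1)2^{-t_*}$ and $\Delta\ge Ku$, we get $t_*+1\le C\log(e/u)$. Hence $\delta_t^2\le C\Delta^*/\Delta\le e^{-2}$. By (15), $n_{t_*}\ge c\Delta/\log N$. So (17) holds for all $0\le t\le t_*$, except with probability $\exp(-c\Delta/\log N)$. It then holds for $t>t_*$ as well, because $n_t$ stays fixed and $\theta_t$ decreases.

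**Events concerning the fits.** Condition on $x$. For $0\le t\le t_*$, apply Lemma 4.3(2) to the padded fit with parameter $d_t$ and $q=7h_t$. Do this for all $T,U\in\mathcal F$ with $|T\triangle S|\le n_t$ and $|U\triangle S|\le2n_t$, and for $J\in\{U\triangle S,\ T\}$. At $t=t_*$ do the same for the flat fit, noting that $d_T\ge\Delta-n_{t_*}\ge d_{t_*}$.

There are at most $e^{6h_t}$ pairs, and $h_t\ge16\log_2N$. So all these bounds hold except with probability $N^{-2}$. They also cover the steps $t<0$ and $t>t_*$, where we freeze $h_t$ along with $n_t$ and $d_t$.

**Induction.** We claim that

$$|T_t\triangle S|\le n_t,\qquad E_{T_t}\le b_t\tag{19}$$

at every step reached. This is true at the start. Suppose it holds at step $t$ and the algorithm continues, so that $\sigma^2\le b_t$.

Since $b_t\ge d_t^2/k$ for $t\le t_*$, the fit at step $t$ has $\tau^2\le4b_t/d_t$. Put $J=T_{t+1}\triangle S$, so that $|J|\le2n_t$. For large $A$,

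$$Z:=\|v_J-x_J\|^2\le\frac{Cb_th_t}{d_t}\le\frac{b_t}{80}=\frac{\theta_t^2n_t}4 .\tag{20}$$

The set $S$ is feasible in (6). Compare it with $T_{t+1}$, and use $v_j^2\ge x_j^2/2-(v_j-x_j)^2$. With $r=|S\setminus T_{t+1}|$ and $f=|T_{t+1}\setminus S|$, this gives

$$\theta_t^2f+\tfrac12E_{T_{t+1}}\le\theta_t^2r+Z .\tag{21}$$

Therefore $E_{T_{t+1}}\le b_t/5+b_t/40\le b_{t+1}$. For the first inequality in (19) there are three cases.

- If $t<0$, the constraint involving $\widetilde T$ gives $|T_{t+1}\triangle S|\le n_0$.
- If $t\ge0$ and $r<n_t/8$, then (20) and (21) give $f+r\le2r+n_t/4\le n_t/2$.
- If $t\ge0$ and $r\ge n_t/8$, then (17) and (21) give $\theta_t^2(f+r)\le Z$, so $f+r\le n_t/4$.

This proves (19).

**The output.** At the final step, either $b_t<\sigma^2$ or $b_t<N^{-7}$. In the first case, $E_{T_t}\le\sigma^2$ and $\tau^2\le4\sigma^2/d_t$. In the second case, $t>t_*$ and $E_{T_t}=0$, so the fit is flat and $\tau^2\le\sigma^2/d_t$. In both cases the bound for $J=T_t$ gives

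$$\|\hat x-x\|^2\le\sigma^2+C\tau^2M\le C\sigma^2M/\Delta .$$

The total failure probability is at most $4N^{-2}+\exp(-c\Delta/\log N)$. ∎

## F Proof of Theorem 4.6

Put $\delta=(K+\log N)\log N\sqrt{\kappa/k}$. We may assume $\delta\le c$, which implies $d_0\le M$. Note that $\delta\ge1/N$.

Run Stage I, to which Proposition D.1 applies with $\Delta=0$. Run Stage II until $T_{t_*}$ is obtained, replacing $\Delta$ in the definition of $t_*$ by $\Delta'=64A\log_2N$. Then (15) and (18) hold with $\Delta'$ in place of $\Delta$, and (18) gives $\delta_t\le C\delta$. Since the $n_t$ are distinct multiples of 8, the events (17) for $0\le t\le t_*$ fail with total probability at most $C\delta$. The induction in Appendix E uses only padded fits before $t_*$, so it gives (19) at $t_*$.

Apply (6) once more, now with the padded fit of parameter $d_{t_*}$ and with the threshold

$$\theta^2=b_{t_*}\le C\log^2N/k .$$

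Let $\omega$ be as in (16), and use Lemma 4.1 with $e^{-a}=\omega$. The inequality $E_U\ge4\theta^2|S\setminus U|$ then holds for *every* $U\in\mathcal F$, except with probability

$$e^{14K\omega}-1\le C\delta .$$

The comparison (21) gives $\theta^2(f+r)\le Z\le b_{t_*}/80$. Hence $f=r=0$, and the new set is $S$. Return $\hat x_S=\Phi_S^{-1}y$, with zeros elsewhere. ∎

## G Proof of Theorem 4.7

Replacing $\kappa$ by $\min\{\kappa,k/K\}$ shrinks the class and preserves $\Delta^*$. So assume $u=\kappa K/k\le1$. Since $\Delta^*\le4K$, we also have $M\le2k$.

**A mixture of priors.** Put $K_1=\lfloor K/2\rfloor$. Fix a union $I_0$ of $K$ intervals with total length $k-K_1$. Let each interval have length at least $6L$ and be followed by $6L+1$ points outside $I_0$. Let $E$ be the set of the $K$ points immediately to the right of these intervals.

Choose a uniform $K_1$-subset $V$ of $E$. Give $x$ independent centred Gaussian entries of variance $1$ on $I_0$ and $1/\kappa$ on $V$, and set it to zero elsewhere. For each $V$, this law belongs to $\mathcal P_\kappa$. It suffices to prove the bound for the mixture.

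For a small absolute constant $c_0$, put

$$\alpha=c_0u\log^2(e/u),\qquad\bar m=\alpha K,\qquad H=\bar m\log(1/\alpha),\qquad\nu^2=\alpha^2/\kappa .$$

Then $\alpha\le2c_0$ and $\log(1/\alpha)\ge\frac12\log(e/u)$. Hence $H\ge c_0\Delta^*/2$ and $\bar m\ge c_0\Delta^*/\log(eN)$. Once $c_0$ is fixed, the constants in the theorem make $\bar m$ and $H/\Delta$ as large as we need. Choose

$$\Lambda=\exp\frac H{1000\,\Delta},\qquad\sigma^2=\frac{\bar m\nu^2}\Lambda .$$

**Faint entries.** The density of $\mathcal N(0,1/\kappa)$ dominates $\alpha$ times that of $\mathcal N(0,\nu^2)$. Therefore

$$\mathcal N(0,1/\kappa)=\alpha\,\mathcal N(0,\nu^2)+(1-\alpha)\,\pi$$

for a symmetric law $\pi$. The density of $\pi$ is at most $(1-\alpha)^{-1}$ times that of $\mathcal N(0,1/\kappa)$. Its variance lies between $1/\kappa$ and $1/(\kappa(1-\alpha))$.

Generate the entries on $V$ from this mixture. Let $F\subset V$ consist of those drawn from the first component, and let $R=V\setminus F$. With probability at least $0.99$, the number $m=|F|=K_1-|R|$ lies in $[\bar m/3,\bar m]$.

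Condition on such a set $R$, but not on the values $x_R$. Then $F$ is a uniform $m$-subset of $E\setminus R$, and $|E\setminus R|\ge K/2$.

**The data say little about $F$.** Put $J=I_0\cup R$, so that $M-|J|=\Delta+m$. Let $\Gamma$ be diagonal with entries $1$ on $I_0$ and $1/\kappa$ on $R$. Put $P=\Phi_J^T\Phi_J$ and $\rho=2\bar m\nu^2$. Note that $\rho\ge m\nu^2+\sigma^2$ and $|R|\log\frac1{1-\alpha}\le\bar m$.

Write $\mathsf h$ for differential entropy. Given only $\Phi_J$, the covariance of $y$ is at most $\Phi_J\Gamma\Phi_J^T+\rho I$ with $|R|$ rank-one terms multiplied by $(1-\alpha)^{-1}$. Each multiplication increases the determinant by at most that factor. Conditioning reduces entropy, and Gaussians maximize it for a given covariance. Therefore

$$2\mathsf h(y\mid\Phi)\le M\log(2\pi e)+(\Delta+m)\log\rho+\log\det\Gamma+\mathbb E\log\det(P+\rho\Gamma^{-1})+\bar m .\tag{22}$$

Put $X=[\Phi_J\Gamma^{1/2},\ \nu\Phi_F]$. Given $(\Phi,F)$, the density of $y$ is at most $e^{\bar m}$ times that of $\mathcal N(0,XX^T+\sigma^2I)$. Its covariance is at least $XX^T+\sigma^2I$. Its entropy is therefore at least the entropy of this Gaussian minus $\bar m$. By Gram–Schmidt,

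$$\det(XX^T+\sigma^2I)\ge\sigma^{2\Delta}\det(X^TX)=\sigma^{2\Delta}\,\det\Gamma\,\det P\;\nu^{2m}\prod_{i=1}^m\chi^2_{\Delta+i}.$$

Jensen's inequality applied to $1/\chi^2$ gives $\mathbb E\log\chi^2_{\Delta+i}\ge\log(\Delta+i-2)\ge\log i$. Subtract the resulting lower bound on $2\mathsf h(y\mid\Phi,F)$ from (22), and use $(2\bar m)^m/m!\le e^{2\bar m}$. The mutual information satisfies

$$2\,\mathsf I(F;y\mid\Phi)\le\Delta\log(2\Lambda)+5\bar m+\mathbb E\log\frac{\det(P+\rho\Gamma^{-1})}{\det P}.\tag{23}$$

The last term is a concave, symmetric, increasing function of the diagonal of $\Gamma^{-1}$. The mean of that diagonal is at most 2, because $\kappa|R|\le k/2\le|I_0|$. The term is therefore at most

$$\int_0^{2\rho}\mathbb E\operatorname{tr}(P+aI)^{-1}\,da .$$

Delete $p=\min\{|J|,\lfloor\sqrt{aM}\rfloor\}$ columns of $\Phi_J$. If any columns remain, the inverse of their Gram matrix has expected trace

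$$\frac{|J|-p}{M-|J|+p-1}\le\frac M{p+1}\le\sqrt{M/a}.$$

By eigenvalue interlacing, the integrand is at most $p/a+\sqrt{M/a}\le2\sqrt{M/a}$. So the integral is at most $4\sqrt{2\rho M}$. Moreover,

$$2\rho M\le\frac{8\bar m\alpha^2k}\kappa=\frac{8\bar m^2\alpha}u\le32c_0H^2 .$$

For small $c_0$ and $\Lambda\ge2$, (23) now gives $\mathsf I(F;y\mid\Phi)\le H/500$.

**Two posterior samples differ at the block ends.** Let $(x',w',F')$ be a conditionally independent copy of $(x,w,F)$ given $(\Phi,y,R)$. For each fixed $m$-set $F_0$,

$$\mathbb P\big(|F\cap F_0|\ge m/2\big)\le2^m(2m/K)^{m/2}\le(8\alpha)^{m/2}\le e^{-H/7}.$$

Fano's inequality, in the form given by data processing for the indicator of an event, yields

$$\mathbb P\big(|F\cap F'|\ge m/2\big)\le\frac{H/500+\log2}{H/7}\le0.02 .$$

With probability at least $0.99$, at least $3m/4$ entries of $x_F$ have magnitude at least $\nu/10$. Let $\xi$ be the restriction of $x-x'$ to $E\setminus R$. It is $2m$-sparse, and with probability at least $0.97$,

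$$\|\xi\|^2\ge\frac{m\nu^2}{400}\ge\frac{\Lambda\sigma^2}{1200}.\tag{24}$$

**The difference is amplified inside the blocks.** Form the matrices $\Sigma_y$ and $Q$ of the padded fit on $J$, with $d=\lceil C_3H\rceil$. Here $C_3$ is a large constant independent of $c_0$. For small $c_0$ we have $d\le M$. Lemma 4.3(1) gives $\|Q\|\le C/d$ and $\operatorname{tr}\Sigma_y^{-1}\ge M/(8d)$, except with probability $Ce^{-cd}$.

The matrix $Q$ is independent of $\Phi_{E\setminus R}$. By (8), a fixed unit vector $g$ supported on $E\setminus R$ satisfies $|\,\|Q^{1/2}\Phi g\|^2-1|\le1/8$, except with probability $2e^{-cd}$. Take a $1/4$-net of the unit sphere of each $2m$-dimensional coordinate subspace. Together these nets have at most $\binom K{2m}9^{2m}\le e^{CH}$ points. The norm of a quadratic form is at most twice its largest absolute value on a $1/4$-net. So with probability at least $0.99$, the trace bound holds and

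$$\|Q^{1/2}\Phi g\|\ge\tfrac12\|g\|\quad\text{for all $2m$-sparse $g$ supported on }E\setminus R .$$

Each of $w,w'$ is Gaussian and independent of $Q$. By Markov's inequality, $\|Q^{1/2}w\|$ and $\|Q^{1/2}w'\|$ are both at most $10\sigma$ with probability at least $0.98$.

Both samples explain the same $y$, so $\Phi_J(x-x')_J=w'-w-\Phi\xi$. Also $\|\Sigma_y^{-1/2}\Phi_J\|\le1$. With (24) and $\Lambda$ large, we obtain

$$\|x-x'\|\ge\sqrt{\operatorname{tr}\Sigma_y^{-1}}\,\big(\tfrac12\|\xi\|-20\sigma\big)\ge c\sigma\sqrt{\Lambda M/H}=:2r_0 .$$

After removing the conditioning on $R$, this holds with probability at least $0.9$.

**Conclusion.** Suppose an estimator had $\|\hat x-x\|<r_0$ with probability at least $1/2$. By conditional independence and Jensen's inequality, both $x$ and $x'$ would be at distance less than $r_0$ from $\hat x$ with probability at least $1/4$. This contradicts the preceding bound. So with probability greater than $1/2$,

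$$\|\hat x-x\|^2\ge c\,\frac\Delta H\exp\Big(\frac H{1000\Delta}\Big)\,\sigma^2\frac M\Delta\ge\exp\Big(\frac H{2000\Delta}\Big)\,\sigma^2\frac M\Delta ,$$

because $H/\Delta$ is large. Since $H\ge c_0\Delta^*/2$, averaging over $V$ proves the theorem. ∎
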